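# Regular Subgraphs and the Locality of Matching and Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a gap theorem for the distributed approximation of fractional matching and vertex cover on graph classes that are closed under subgraphs. Let Δ be a degree bound known to the nodes. If the class contains regular graphs of arbitrarily large degree, the best ratio achievable in k rounds is $\Theta(1+\Delta^{1/(k+1)}/(k+1))$, and every constant ratio above 2 takes $(1+o(1))\log\Delta/\log\log\Delta$ rounds. On every other such class, k rounds give ratio $O(\log^{(2k)}\Delta)$, the 2k-fold iterated logarithm, and $\frac12\log^*\Delta+O(1)$ rounds give any constant ratio above 2. We construct graphs without regular subgraphs of degree three or more which show that these last two bounds are optimal. Our algorithms are deterministic. The lower bounds hold for the expected ratio of randomized algorithms with feasible output.

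## 1 Introduction

A distributed lower bound is relevant to a family of networks only if its hard instances occur in that family. In this paper we identify the subgraph-closed families to which the lower bound for approximate matching and vertex cover applies in full, and we determine how much of it can survive in the others.

Kuhn, Moscibroda, and Wattenhofer [10] showed that a constant approximation of maximum matching takes $\Omega(\log\Delta/\log\log\Delta)$ rounds, even for the fractional problem. They contrast this with trees and regular graphs, where constant time is enough. Regularity, however, is lost when nodes or links fail. We therefore study *monotone* classes, that is, classes closed under taking subgraphs.

It turns out that the easy regular graphs decide whether a class is hard. Call a monotone class *rich* if it contains regular graphs of arbitrarily large degree. The subgraphs of hypercubes are an example. For fractional matching and fractional vertex cover, we show that every rich class has *exactly* the same optimal k-round ratio as the class of all graphs, for every k and Δ. We also determine this ratio up to an absolute constant factor. It is $\Theta(1+\Delta^{1/(k+1)}/(k+1))$.

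On a monotone class that is not rich, the trade-off of [10] can be improved drastically. Each round applies two logarithms to the ratio, and a constant ratio is reached in $\frac12\log^*\Delta+O(1)$ rounds. So there is no monotone class on which a 3-approximation takes, say, $\Theta(\sqrt{\log\Delta})$ or $\Theta(\log\log\log\Delta)$ rounds.

Our main construction shows that the improvement ends there. Let $\mathcal R$ be the class of graphs with no r-regular subgraph for any $r\ge3$. On n-node graphs in $\mathcal R$, every k-round algorithm has ratio $\Omega(\log^{(2k)}\min\{n,\Delta\})$. A constant ratio above 2 therefore takes $\frac12\log^*\min\{n,\Delta\}$ rounds on $\mathcal R$, up to an additive constant. This bound does not come from symmetry breaking. It holds for linear programs and for randomized algorithms, which we require throughout to give feasible output.

Sections 2 and 3 cover earlier work and the model. Section 4 proves the lower bounds. Section 5 gives the algorithm for general graphs. Section 6 gives the algorithm for classes that are not rich and derives the gap theorem. Section 7 lists what remains open.

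## 2 Related Work

The closest work is [10] and its journal version [11], which bound the k-round ratio on general graphs from below by $\Delta^{1/(k+O(1))}/k$, up to a constant factor. The algorithm of [10] has ratio $O(\Delta^{1/k})$ in $O(k)$ rounds. Coupette and Lenzen [6] simplified the lower bound proof. We take from these papers the idea of hiding degree differences by recursively attaching small clusters. They also use high-girth lifts, an idea that [6] attributes to Göös.

Algorithms with $O(\log\Delta/\log\log\Delta)$ rounds and ratio $2+\varepsilon$ appear in [2, 3, 4]. As in [2, 4], our analysis in Section 5 charges slow growth of an edge weight to progress at an endpoint. What we add for general graphs is the exact exponent and the leading constant in the number of rounds. For recent progress in terms of n, see [7].

Solomon [14] reduces graphs of arboricity a to maximum degree $O(a/\varepsilon)$ in one round, so bounded arboricity allows constant time. Section 6 iterates his sparsifier. A single application, combined with [3, 9], gives $O(\log^{(3)}\Delta/\log^{(4)}\Delta)$ rounds on $\mathcal R$. We know of no earlier superconstant lower bound for a constant approximation of the fractional problems on $\mathcal R$.

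The density of graphs without regular subgraphs is the Erdős–Sauer problem. Pyber, Rödl, and Szemerédi [13] found graphs in $\mathcal R$ with $\Omega(n\log\log n)$ edges, by attaching nodes at random to layers of doubly exponentially decreasing size. We build such layers into every level of the recursion of [10] and adapt their counting argument. Janzer and Sudakov [9] proved the corresponding upper bound, which our algorithm uses.

Gap theorems are well known for locally checkable labelings on bounded-degree graphs [5]. Here the problem is fixed and the class varies. Linial's $\frac12\log^*n$ bound for coloring [12] is numerically the same as ours but has a different cause. Averaging the output of a randomized LP algorithm is standard [1, 10], and reductions to algorithms without identifiers appear in [8].

## 3 Model

We use the synchronous LOCAL model, with unbounded messages and local computation. Initially a node knows its identifier, its numbered ports (hence its degree), n, and the degree bound $\Delta\ge2$.

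Fractional maximum matching (FMM) maximizes $\sum_e y_e$ subject to $y\ge0$ and $\sum_{e\ni v}y_e\le1$ for all nodes v. Both endpoints of e must output $y_e$. The dual, fractional minimum vertex cover (FMVC), minimizes $\sum_v x_v$ subject to $x\ge0$ and $x_u+x_v\ge1$ for all edges uv. We may assume $x\le1$. The integral versions are MM and MVC.

An algorithm for a class $\mathcal C$ need only work on members of $\mathcal C$ with maximum degree at most Δ. On those it must always be feasible, and its ratio compares its expected value with the optimum. For a given problem, $\alpha_k(\mathcal C,\Delta)$ is the infimum of the ratios of k-round algorithms.

We write $\log x=\max\{1,\log_2x\}$. The j-fold iterate is $\log^{(j)}$, and $\log^*x$ is the least j with $\log^{(j)}x\le1$.

Fix k. The *view* $T(v)$ is the rooted tree of non-backtracking walks of length at most $k+1$ from v. For an edge uv, the *branch* $B_t(v|u)$ is the rooted tree of non-backtracking walks of length at most t from v whose first step avoids u. The view $T(uv)$ is the unordered pair of $B_k(u|v)$ and $B_k(v|u)$. Views are unlabeled and can be computed in k rounds, an edge view by both endpoints. A node is *good* if the nodes within distance $k+1$ of it induce a tree.

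A *rule for degree D* maps node views (for covers) or edge views (for matchings) to $[0,1]$ so that the result is feasible on every graph of maximum degree at most D. A rule is a deterministic k-round algorithm for the fractional problem. A *test tree* is a tree of maximum degree at most D and diameter at most $2k+3$. It has at most $2D^{k+1}$ nodes.

**Lemma 3.1.** *Let $n\ge2D^{k+1}$. Suppose that a k-round algorithm is feasible on all test trees, padded to n nodes with isolated nodes. Choose the ports and the identifiers $1,\dots,n$ uniformly at random. Then there is a rule f for degree D with the following property. On any n-node input of maximum degree at most D, the expected output is $f(T(v))$ at a good node v, or $f(T(e))$ at an edge e with a good endpoint.*

*Proof.* The distribution of what a good node v learns in k rounds depends only on $T(v)$. For covers, this defines f.

For matchings, the expected output of a good node u on uv is a function $g(B_{k+1}(u|v),B_k(v|u))$. Take any two branches P and Q of depth at most $k+1$, and let $\bar P$ and $\bar Q$ be their truncations to depth k. Joining the roots of P and Q gives a test tree. The two roots agree on the value of the new edge, so $g(P,\bar Q)=g(Q,\bar P)$. Hence g depends only on the unordered pair $\bar P,\bar Q$, which defines f.

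Every constraint in a graph of maximum degree at most D occurs with the same views in a test tree. For the constraint at a node v, take $T(v)$. For the constraint at an edge uv, join $B_{k+1}(u|v)$ to $B_{k+1}(v|u)$. By linearity of expectation, f satisfies it. □

## 4 Lower Bounds

### 4.1 Overview

We start from a *core*, which is either a perfect matching or a union of stars. We then *pad* the graph k times. Each padding stage raises all existing nodes to a common degree by attaching a few new nodes of much larger degree. This delays all information about the old graph by one round. After k stages, a matching edge cannot be told from a star edge.

The degrees of the new nodes are free parameters, and we choose them in two ways. Equal degrees within a stage give the best bound in terms of Δ, and the resulting graph can be imitated inside any regular graph of large degree. Rapidly growing degrees destroy all regular subgraphs of degree at least three, at the price of two exponentials per stage.

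### 4.2 The Cluster Graphs

All graphs in the construction are bipartite, with sides L and R. The parameters are integers $2\le\delta=D_0\le D_1\le\dots\le D_k$ and positive integers
$$b(j,s,\sigma)\le D_j\qquad(1\le j\le k,\quad 1\le s\le D_{j-1},\quad\sigma\in\{L,R\}).$$
The integer N is chosen so that all divisions below are exact. To *attach* a cluster to a node set Z *with degree b*, we create a set $Z'$ of $|Z|/b$ nodes on the opposite side. We then choose a b-to-one map $Z\to Z'$ and join each node to its image.

**Definition 4.1.** *The core $G_0$ consists of a cluster X of N nodes and a cluster Y attached to it. There are three versions:*

- *for $G^L$, X is on side L and Y has degree δ;*
- *for $G^R$, X is on side R and Y has degree δ;*
- *for $G^M$, X is on side L and Y has degree 1.*

*Stage j turns $G_{j-1}$ into $G_j$. Let Z be a cluster of $G_{j-1}$ on side σ whose nodes have degree d in $G_{j-1}$. For every s with $d<s\le D_{j-1}$, attach a cluster to Z with degree $b(j,s,\sigma)$. Do this for all Z. The three versions of $G_k$ are $G^L$, $G^R$, and $G^M$.*

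In $G_j$, the old nodes have degree exactly $D_{j-1}$ and the new nodes have degree at most $D_j$. Two nodes of the same cluster have equally many neighbors in every cluster.

The clusters created with one triple $(j,s,\sigma)$ form a *layer*, which may be empty. We number the layers $1,2,\dots$ in lexicographic order and write $b_i$ for the degree parameter of layer i. The core is layer 0, and $b_0=\delta$. Each layer $i\ge1$ lies on one side, and every node of an earlier layer has at most one neighbor in it.

### 4.3 The Lower Bound Graphs

The first lemma says that a regular graph of large degree contains an almost perfect lift of any fixed graph.

**Lemma 4.1.** *Fix a graph F with p nodes, and let H be d-regular with n nodes. There are a partition of $V(H)$ into sets $V_a$, $a\in V(F)$, and matchings $M_{ab}\subseteq E(H)$ between $V_a$ and $V_b$, $ab\in E(F)$, all of size $(1+o(1))n/p$ as $d\to\infty$.*

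*Proof.* This is proved in Appendix A.1. □

The second lemma realizes the cluster graphs inside $\mathcal R$. Call the parameters *steep* if $\delta\ge16$, all $b_i$ are powers of two, $b_i\ge b_{i-1}^{100}$, and $D_j$ is the largest $b_i$ of stage j.

**Lemma 4.2.** *Let $k\ge1$, let the parameters be steep, and let $N=D_k^{20k}$. The maps in Definition 4.1 can be chosen so that each of the three graphs has the following properties.*

1. *It has at most 3N nodes. For $i\ge1$, the layers from i onwards contain at most $4N/b_i$ nodes.*
2. *For $i\ge1$ and $1\le t\le240N/b_i$, any t nodes in the layers before i span fewer than $1.1t$ edges.*
3. *It belongs to $\mathcal R$.*
4. *All but at most $N/\delta$ nodes are good.*

*Proof.* This is proved in Appendix A.2. □

### 4.4 Equality of Views

**Lemma 4.3.** *For any parameters there are trees $P_L$ and $P_R$ such that every core edge uv of $G^L$, $G^R$, or $G^M$, with u on side L, has $B_k(u|v)=P_L$ and $B_k(v|u)=P_R$.*

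*Proof.* Let $W_0(v)$ be the side of v. Let $W_{t+1}(v)$ consist of the side of v and the multiset of $W_t(u)$ over its neighbors u. Then $W_{t+1}(v)$ determines $W_t(v)$, and $W_t$ is constant on clusters. We write $W^j_t$ for these types in $G_j$.

We claim that for $v\in G_{j-1}$, the type $W^j_{t+1}(v)$ is a function of $W^{j-1}_t(v)$, with the same function in all three versions. For $t=0$ this holds because v has degree $D_{j-1}$ in $G_j$.

Let $t\ge1$. The type $W^{j-1}_t(v)$ lists $W^{j-1}_{t-1}(u)$ for the old neighbors u. By induction it therefore gives their types $W^j_t(u)$. It also gives the side σ and the old degree of v, and hence the values s for which v has a new neighbor z. Such a z has $b(j,s,\sigma)$ neighbors in $G_j$, all in the cluster of v. So $W^j_t(z)$ is determined by s and $W^j_{t-1}(v)$. The latter is determined by $W^j_t(v)$, which is known by induction. This proves the claim.

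Applying the claim k times shows that for a core node v, the type $W^k_k(v)$ depends only on the side of v.

It remains to see that $W_t(v)$ and $W_t(u)$ determine $B_t(v|u)$. This is trivial for $t=0$. For $t\ge1$, remove one copy of $W_{t-1}(u)$ from the multiset in $W_t(v)$. By induction, each remaining entry $W_{t-1}(w)$, together with $W_{t-1}(v)$, determines the subtree $B_{t-1}(w|v)$. □

### 4.5 Analysis

**Lemma 4.4.** *A matching rule for degree $D_k$ gives each core edge of $G^M$ a value of at most $1/\delta$. A cover rule for degree $D_k$ gives all nodes of X a value of at least $1/2$ in at least one of $G^L$ and $G^R$.*

*Proof.* By Lemma 4.3, all core edges of the three graphs get the same value. In $G^L$, δ of them share a node. This proves the first statement.

Take any $u\in X$ in $G^L$ and any $v\in X$ in $G^R$, with core neighbors $u'$ and $v'$. Join the roots of $B_{k+1}(u|u')$ and $B_{k+1}(v|v')$ by an edge. We have $B_k(v|v')=P_R=B_k(u'|u)$ and $B_k(u|u')=P_L=B_k(v'|v)$. So the two roots have views $T(u)$ and $T(v)$ in the new tree, and $f(T(u))+f(T(v))\ge1$. This holds for all such u and v, which proves the second statement. □

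Suppose that each of the three graphs has at most m nodes outside the core. We will use two observations.

- $G^M$ has a matching of size N. Its non-core edges carry a total value of at most m in any fractional matching.
- In $G^L$ and $G^R$, the complement of X is a vertex cover of size at most $N/\delta+m$.

We first treat rich classes.

**Lemma 4.5.** *Let $\mathcal C$ be rich. If a k-round algorithm for FMM, MM, FMVC, or MVC has ratio α on $\mathcal C$, then some rule has ratio α for the fractional problem on all graphs of maximum degree at most Δ.*

*Proof.* Take regular graphs $H_i\in\mathcal C$ with $n_i$ nodes and degrees tending to infinity. For large i, every test tree embeds greedily in $H_i$. Lemma 3.1 with $n=n_i$ and $D=\Delta$ then gives a rule $f_i$. There are finitely many views, so after passing to a subsequence the $f_i$ converge to a rule f.

Fix a graph F of maximum degree at most Δ. Let $f(F)$ be the value of the rule on F, and let $\mathrm{OPT}(F)$ be the fractional optimum. Passing to a q-fold lift multiplies both by q, since views are preserved and optimal primal and dual solutions pull back.

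We may therefore assume that F is bipartite with girth above $2k+3$. To achieve this, take the bipartite double cover. Then repeatedly take the lift on $V\times\mathbb F_2^E$ that joins $(u,z)$ to $(v,z+\mathbf 1_{uv})$ for each edge uv. A cycle of this lift projects to a closed non-backtracking walk that uses each edge an even number of times, so the girth at least doubles.

Let $p=|V(F)|$. Let $H_i'\in\mathcal C$ be the spanning subgraph of $H_i$ formed by the matchings of Lemma 4.1. Sending $V_a$ to a is a homomorphism to F that is injective on neighborhoods. Hence $H_i'$ is bipartite, has maximum degree at most Δ, and has only good nodes.

Only $o(n_i)$ nodes have smaller degree than their images. So all but $o(n_i)$ nodes and edges have the same views as their images. With random labels, the algorithm's expected value on $H_i'$ is thus $(f(F)+o(1))n_i/p$.

Optimal primal and dual solutions of F pull back to feasible solutions of $H_i'$. By weak duality, the fractional optimum of $H_i'$ is $(\mathrm{OPT}(F)+o(1))n_i/p$. By König's theorem it equals the integral optimum. Letting $i\to\infty$ shows that f has ratio at most α on F. □

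**Theorem 4.6.** *Let $\mathcal C$ be a rich monotone class and $k\ge0$. For FMM and FMVC, $\alpha_k(\mathcal C,\Delta)$ equals its value for the class of all graphs. For all four problems,*
$$\alpha_k(\mathcal C,\Delta)\ge\frac{\Delta^{1/(k+1)}}{16(k+1)}.$$

*Proof.* The equality follows from Lemma 4.5, because a rule is a k-round algorithm.

For the inequality, let $\delta=\lfloor\Delta^{1/(k+1)}\rfloor$. We may assume $\delta\ge\max\{2,k\}$, since otherwise the bound is below 1. Choose $b(j,s,\sigma)=D_j=\delta^{j+1}$. Each stage multiplies the number of nodes by at most $1+1/\delta$, so
$$m\le2N\big((1+1/\delta)^k-1\big)\le4kN/\delta .$$
By Lemma 4.4, every rule has ratio at least $(N/2)/(N/\delta+m)\ge\delta/(8(k+1))$ on one of the three graphs. Now apply Lemma 4.5. □

We turn to the class $\mathcal R$.

**Lemma 4.7.** *In the setting of Lemma 4.2, let $n\ge3N$. Pad the three graphs and the test trees for degree $D_k$ to n nodes with isolated nodes. For each of the four problems, every k-round algorithm has ratio at least $\delta/5$ on this set of inputs.*

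*Proof.* Lemma 3.1 applies because $2D_k^{k+1}\le N$. We apply Lemma 4.4 to the resulting rule. By Lemma 4.2, we have $m\le4N/b_1\le N/\delta$, and at most $N/\delta$ nodes are not good.

On $G^M$, the core edges with a good endpoint contribute at most $N/\delta$ in expectation. The other core edges contribute at most $N/\delta$, and so do the non-core edges. The ratio is therefore at least $\delta/3$.

On one of $G^L$ and $G^R$, the expected cover has size at least $(N-N/\delta)/2$, while the optimum is at most $2N/\delta$. The ratio is at least $(\delta-1)/4\ge\delta/5$.

In both cases, some fixed labeling is at least as bad as the random one. □

**Theorem 4.8.** *Let $k\ge0$ and $n,\Delta\ge2$. On the n-node bipartite graphs in $\mathcal R$ of maximum degree at most Δ, every k-round algorithm for FMM, MM, FMVC, or MVC has ratio at least*
$$\tfrac1{256}\log^{(2k)}\min\{n,\Delta\}.$$

*Proof.* Let $\lambda=\log^{(2k)}\min\{n,\Delta\}$. We may assume $\lambda>256$. Let δ be the largest power of two with $16\delta<\lambda$. Then $\delta\ge16$ and $\delta\ge\lambda/32$, so it suffices to prove a ratio of $\delta/5$.

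For $k=0$, take $N=\delta$. The three graphs and the test trees are forests with at most $2\delta$ nodes, and the proof of Lemma 4.7 applies.

For $k\ge1$, use the steep parameters $b_i=b_{i-1}^{100}$. Stage j has $2D_{j-1}$ layers, so $\log D_j=100^{2D_{j-1}}\log D_{j-1}$. It follows that
$$\log^{(2)}D_j\le15D_{j-1}\qquad\text{and}\qquad\log^{(2)}(16D_j)\le16D_{j-1}.$$
Since $3N\le D_k^{21k}$ and $D_{k-1}\ge16k$, we also have
$$\log^{(2)}(3N)\le\log(21k)+15D_{k-1}\le16D_{k-1}.$$
Iterating gives $\log^{(2k)}(3N)\le16\delta<\lambda$. Hence $D_k\le3N<\min\{n,\Delta\}$. All inputs of Lemma 4.7 are therefore bipartite n-node graphs in $\mathcal R$ of maximum degree at most Δ. □

## 5 Local Matching and Vertex Cover

We now match Theorem 4.6 without spending any additional rounds. The algorithm keeps a fractional matching w on the *active* edges, rescales it in every round, and accumulates it in z. Let $\theta=(k+1)/(2\Delta^{1/(k+1)})$.

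**Algorithm 1**

1. Make all edges active. Set $C:=\emptyset$, $w_e:=1/\Delta$, and $z_e:=0$.
2. For $j=0,\dots,k$, each node v does the following.
   - (a) Compute $\ell_j(v)$, the sum of $w_e$ over its active edges.
   - (b) Set $z_e:=z_e+w_e$ on its active edges.
   - (c) Join C if $Z(v):=\sum_{e\ni v}z_e\ge\theta$.
   - (d) If $j<k$, exchange $\ell_j$ and membership in C with all neighbors. Deactivate the edges with an endpoint in C. On each remaining active edge $e=uv$, set $w_e:=w_e/\max\{\ell_j(u),\ell_j(v)\}$.
3. Output C and $y:=z/(1+\theta)$.

**Theorem 5.1.** *On every graph of maximum degree at most Δ, Algorithm 1 computes in k rounds a vertex cover C and a fractional matching y with*
$$|C|\le\Big(2+\frac{4\Delta^{1/(k+1)}}{k+1}\Big)\sum_e y_e .$$

*Proof.* The initial weights and the rescaling ensure $\ell_j(v)\le1$. Once $Z(v)\ge\theta$, it never increases again. Hence $Z(v)\le1+\theta$, and y is feasible.

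Suppose that an edge $e=uv$ is never covered. It is then active throughout. Let $m_j=\max\{\ell_j(u),\ell_j(v)\}$. In the last iteration, $w_e=1/(\Delta m_0\cdots m_{k-1})$ and $w_e\le m_k$. So $m_0\cdots m_k\ge1/\Delta$. The inequality of arithmetic and geometric means gives
$$Z(u)+Z(v)\ge\sum_{j=0}^k m_j\ge(k+1)\Delta^{-1/(k+1)}=2\theta .$$
Thus u or v has joined C, a contradiction.

Finally, $\theta|C|\le\sum_vZ(v)=2(1+\theta)\sum_ey_e$, which is the stated bound. □

By weak duality, the factor in Theorem 5.1 bounds the ratio for FMM, FMVC, and MVC.

## 6 A Faster Algorithm Without Regular Subgraphs

Janzer and Sudakov [9, Theorem 1.2] proved that for every r there is a constant $C_r$ such that every graph with maximum degree $\Delta\ge3$ and average degree at least $C_r\log\log\Delta$ has an r-regular subgraph.

If a monotone class $\mathcal C$ is not rich, then for some r no member has an r-regular subgraph. Hence there is a constant $a\ge1$ such that
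$$|E(H)|\le a\,|V(H)|\log^{(2)}x\quad\text{for all }H\in\mathcal C\text{ of maximum degree at most }x.\tag{1}$$

To *trim* a graph H to degree D, let S be the set of nodes of degree above D. Each node of S keeps D of its edges and drops the others. The edges dropped by neither endpoint form a graph $H'$. This is the sparsifier of [14], and it takes one round.

**Lemma 6.1.** *Suppose that every t nodes of H span at most $ht$ edges, for all t. If C covers $H'$, then $C\cup S$ covers H, and $|C|\ge(1-2h/D)\,|C\cup S|$.*

*Proof.* Every dropped edge has an endpoint in S, so $C\cup S$ is a cover.

Let $v\in S\setminus C$, and let uv be an edge that v keeps. If $u\notin S$, the edge lies in $H'$, and so $u\in C$. Thus v has at least D neighbors in $C\cup S$. Counting edges inside $C\cup S$ gives $D|S\setminus C|\le2h|C\cup S|$. □

**Theorem 6.2.** *Let $\mathcal C$ be monotone and not rich. FMM, FMVC, and MVC can be approximated deterministically on $\mathcal C$ within $O(\log^{(2k)}\Delta)$ in k rounds, with a constant depending only on $\mathcal C$. Any fixed ratio $\rho>2$ is achieved in $\frac12\log^*\Delta+O(1)$ rounds, with a constant depending on $\mathcal C$ and ρ.*

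*Proof.* Fix $0<\varepsilon<1$, and choose an integer $A\ge8a(\log A+3)/\varepsilon$. For $0\le j\le k$, let
$$\lambda_j=\log^{(2j)}\Delta\qquad\text{and}\qquad\Delta_j=\lfloor A\,4^{k-j}\lambda_j\rfloor .$$
Note that $\Delta_0\ge\Delta$. In round $j=1,\dots,k$, trim the current graph to degree $\Delta_j$. By (1), Lemma 6.1 applies in round j with $h_j=a\log^{(2)}\Delta_{j-1}$.

For $x,y\ge1$ we have $\log^{(2)}(xy)\le\log^{(2)}x+\log y$. Therefore
$$\log^{(2)}\Delta_{j-1}\le\lambda_j+\log A+2(k-j+1)\le(\log A+3)\,2^{k-j}\lambda_j .$$
Since $\Delta_j\ge A4^{k-j}\lambda_j/2$, this gives $2h_j/\Delta_j\le\varepsilon2^{j-k-1}$. These terms sum to less than ε.

Now run Algorithm 1 for $k'$ rounds on the final graph, with degree bound $\Delta_k$. Its fractional matching y is feasible in the input graph. Add the sets S of all k trimming rounds to its cover. By Lemma 6.1, applied for $j=k,\dots,1$, the result covers the input graph and has size at most
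$$\frac1{1-\varepsilon}\Big(2+\frac{4\Delta_k^{1/(k'+1)}}{k'+1}\Big)\sum_ey_e .$$

For the first statement, take $k'=0$ and $\varepsilon=1/2$. For the second, take $k=\lceil\frac12\log^*\Delta\rceil$, so that $\Delta_k=A$. Then choose ε small and $k'$ a large constant. □

Theorems 4.6, 4.8, 5.1, and 6.2 together give the gap.

**Theorem 6.3.** *Let $\mathcal C$ be a monotone class and let $\rho>2$ be fixed. Let $K(\Delta)$ be the number of rounds needed to approximate FMM, FMVC, or MVC within ρ on $\mathcal C$, with or without randomization.*

1. *If $\mathcal C$ is rich, then $\alpha_k(\mathcal C,\Delta)=\Theta(1+\Delta^{1/(k+1)}/(k+1))$ and $K(\Delta)=(1+o(1))\log\Delta/\log\log\Delta$.*
2. *Otherwise, $\alpha_k(\mathcal C,\Delta)=O(\log^{(2k)}\Delta)$ and $K(\Delta)\le\frac12\log^*\Delta+O(1)$.*
3. *For $\mathcal C=\mathcal R$, we have $\alpha_k(\mathcal R,\Delta)=\Theta(\log^{(2k)}\Delta)$ and $K(\Delta)=\frac12\log^*\Delta\pm O(1)$.*

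*Proof.* Only the bounds on K in statements 1 and 3 remain. Let $k+1=(c+o(1))\log\Delta/\log\log\Delta$ for a constant $c>0$. Then
$$\Delta^{1/(k+1)}/(k+1)=(\log\Delta)^{1/c-1+o(1)} .$$
This tends to 0 for $c>1$ and to infinity for $c<1$, which proves statement 1.

On $\mathcal R$, ratio ρ in k rounds forces $\log^{(2k)}\Delta\le256\rho$. Hence $\log^*\Delta\le2k+O(1)$. □

There is no second gap directly above constant time.

**Theorem 6.4.** *For every nondecreasing unbounded $g:\mathbb N\to[1,\infty)$, there is a monotone class on which $K(\Delta)$ is unbounded but $O(g(\Delta))$, for every fixed $\rho>2$.*

*Proof.* This is proved in Appendix A.3. □

**Remark 1:** The bounds on K also hold for randomized MM when $\rho>16$. We round as in [10]: select each edge with probability $y_e/4$, and keep it if no adjacent edge is selected. A selected edge is kept with probability at least $1/2$, so this costs a factor of 8 and $O(1)$ rounds.

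**Remark 2:** The algorithm of Theorem 6.2 may use $\min\{n,\Delta\}$ as its degree bound. Theorem 4.8 is therefore tight in n as well as in Δ.

## 7 Conclusions

As a function of Δ, the lower bound of Kuhn, Moscibroda, and Wattenhofer holds on a monotone class exactly when that class contains regular graphs of unbounded degree. Otherwise at most $\frac12\log^*\Delta+O(1)$ rounds of it remain, and on $\mathcal R$ this many do remain.

Three questions are left open. We have no structural description of the monotone classes that allow constant time. We do not know whether a gap exists for classes closed only under induced subgraphs. Finally, our results do not improve the dependence on n in general graphs.

## A Appendix

### A.1 Proof of Lemma 4.1

Place each node independently in a uniformly random set $V_a$. Then $\mathrm E\big||V_a|-n/p\big|\le\sqrt n$, which is $o(n)$ because $n>d$.

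Let $\mu=d/p$ and fix $ab\in E(F)$. The bipartite graph between $V_a$ and $V_b$ has $\mu n/p$ edges in expectation. Given that a node lies in $V_a\cup V_b$, its degree in this graph is binomial with mean μ. Its expected excess over μ is therefore at most $\sqrt\mu$.

Delete edges at nodes of degree above $\lceil\mu\rceil$ until no such node is left. In expectation, at least $(\mu-2\sqrt\mu)n/p$ edges remain. By König's edge-coloring theorem they split into $\lceil\mu\rceil$ matchings. The largest of these, $M_{ab}$, has expected size at least $(1-o(1))n/p$.

The quantities $\big||V_a|-n/p\big|$ and $|V_a|-|M_{ab}|$ are nonnegative and have expectation $o(n)$. Their number is fixed, so their sum is $o(n)$ for some outcome. □

### A.2 Proof of Lemma 4.2

Fix one of the three versions, and choose all maps uniformly and independently.

**Sizes.** Layer $i\ge1$ has at most $1/b_i$ times as many nodes as all earlier layers together. The graph thus has at most $2N\prod_{i\ge1}(1+1/b_i)\le3N$ nodes, and layer i has at most $3N/b_i$. Summing over layers gives property 1.

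Every cluster in layers $0,\dots,i$ has at least $N/(b_0b_1\cdots b_i)\ge N/b_i^2$ nodes. All these numbers are powers of two, so all divisions are exact.

**Edge probabilities.** A random b-to-one map $Z\to Z'$ is obtained from a random bijection $Z\to Z'\times\{1,\dots,b\}$. It takes prescribed values at h given nodes with probability at most
$$\frac{b^h}{|Z|(|Z|-1)\cdots(|Z|-h+1)}\le\Big(\frac{eb}{|Z|}\Big)^h\le\Big(\frac3{|Z'|}\Big)^h .$$
So any h given edges within layers $0,\dots,i$ are all present with probability at most
$$(3b_i^2/N)^h.\tag{2}$$

**Property 2.** Fix i and t as in the statement. Let $\beta=b_{i-1}\ge16$ and $h=\lceil1.1t\rceil$. Let
$$x=4\beta^2t/N\le960\beta^{-98}\le\beta^{-95}.$$
By (2), the probability that some t nodes in the layers before i span at least h edges is at most
$$\Big(\frac{3eN}t\Big)^t\Big(\frac{et^2}{2h}\cdot\frac{3\beta^2}N\Big)^h\le\Big(\frac{3eN}t\Big)^tx^{1.1t}=\big(12e\beta^2x^{0.1}\big)^t\le\beta^{-6t}.$$
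The sum over all t and i is less than $1/2$.

**Property 4.** Let $D=D_k$. By (2), the expected number of nodes on cycles of length ℓ is at most $(3N)^\ell(3D^2/N)^\ell\le D^{3\ell}$. A node that is not good lies within distance $k+1$ of a cycle of length at most $2k+3$. The expected number of such nodes is at most
$$2D^{k+1}\cdot2D^{6k+9}\le4D^{17k}\le4N/D^3 .$$
By Markov's inequality, property 4 fails with probability at most $4\delta/D^3<1/2$.

We can therefore fix maps for which properties 2 and 4 both hold.

**Property 3.** Suppose that Q is an r-regular subgraph with $r\ge3$. It is bipartite, so it has the same number p of nodes on each side, and it has $rp$ edges. Let $i\ge0$ be the smallest index such that the layers after i contain at most $p/30$ nodes of the whole graph. At most $rp/30$ edges of Q touch those layers.

If $i=0$, at least $2.9p$ edges of Q lie in the core. This is impossible, since the core is a forest and Q has only $2p$ nodes.

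So $i\ge1$. By minimality of i and property 1, we have $p/30<4N/b_i$, that is, $2p<240N/b_i$.

Let q be the number of nodes of Q in layer i. They lie on one side and meet $rq$ edges of Q. At most $rp/30$ of these edges lead to later layers. At most p lead to earlier layers, because an earlier node on the opposite side has at most one neighbor in layer i. Hence
$$q\le p/r+p/30\le11p/30 .$$

Delete from Q all nodes in layer i or later. What remains has $t\le2p-q$ nodes and at least
$$r(p-p/30-q)\ge2.9p-3q>0$$
edges. Moreover,
$$(2.9p-3q)-1.1(2p-q)=0.7p-1.9q>0 .$$
So these t nodes span more than $1.1t$ edges, and $1\le t<240N/b_i$. This contradicts property 2. □

### A.3 Proof of Theorem 6.4

Choose powers of two $c_0=16,c_1,c_2,\dots$ with $c_i\ge c_{i-1}^{100}$ and $g(\lfloor\sqrt{c_i}\rfloor)\ge i$. For every $k\ge1$ and $q\ge0$, take the three graphs of Lemma 4.2 with $b_i=c_{q+i}$. Let $\mathcal C$ consist of all forests and all subgraphs of these graphs, with any number of isolated nodes added.

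By Lemma 4.7, k rounds cannot give a ratio below $c_q/5$ once Δ is large enough. Since k and q are arbitrary, K is unbounded.

For the upper bound, consider a subgraph of one of the constructed graphs, with $t\ge1$ nodes and maximum degree at most Δ. Charge each edge to the later of the layers of its endpoints. The edges charged to any one layer form a forest, so there are at most t of them. Let $i_0$ be the last layer $i\ge1$ with $b_i\le240N/t$, or 0 if there is none.

- The layers before $i_0$ receive at most $1.1t$ edges, by property 2. Layer $i_0$ receives at most t.
- The layers $i\ge1$ with $b_i\ge4N\Delta/t$ contain at most $t/\Delta$ nodes, by property 1. Together they receive at most t edges.
- The remaining layers are consecutive and satisfy $240N/t<b_i<4N\Delta/t$. Each of them except the first has $\sqrt{b_i}\le b_i/b_{i-1}<\Delta$, and hence $i\le g(\Delta)$. So there are at most $g(\Delta)+1$ of them.

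The subgraph thus has at most $(g(\Delta)+5)t$ edges, and the same bound holds for forests. By Lemma 6.1, one trimming round reduces the degree to $O(g(\Delta)/\varepsilon)$ at the cost of a factor $1/(1-\varepsilon)$. For a small constant ε, Algorithm 1 then reaches ratio ρ in $O(g(\Delta))$ further rounds. □
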